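# A critical Hölder exponent for Morse–Smale urn processes

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider urn processes with $m+1\ge3$ colors in which every color always has positive probability, and whose mean differential equation generates a flow of class $C^{1+\alpha}$. The urn function itself may then be only $\alpha$-Hölder. We show that if $\alpha>m/(2m+1)$, sample paths almost surely do not converge to a hyperbolic unstable equilibrium or cycle. If $\alpha<m/(2m+1)$, then any cycle of any smooth urn of this kind, stable or not, becomes the limit set with positive probability after an arbitrarily $C^{1+\alpha}$-small conjugacy of the flow. Thus the theorem of Benaïm and Hirsch on Morse–Smale urns holds above the exponent $m/(2m+1)$ and fails below it. For three colors the exponent is $2/5$. The case of equality is left open.

## 0. Introduction

Let $m\ge2$ and $d=m+1$. For $z\in\mathbb R^d$ let $\sigma(z)=\sum z_i$, and let $|z|$ be the Euclidean norm. Set
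$$A=\{\sigma=1\},\qquad E=\{\sigma=0\},\qquad \Delta=A\cap\mathbb R^d_+ .$$
A *composition* with $n$ balls is a point $z\in\mathbb Z^d_+$ with $\sigma(z)=n$. An *urn function* $f:\Delta\to\operatorname{Int}\Delta$ and an initial composition determine a Markov chain $\{Z_n\}$ of compositions, which we index by the number of balls:
$$P(Z_{n+1}=Z_n+e_i\mid\mathcal F_n)=f_i(x_n),\qquad x_n=Z_n/n .$$
With $F=f-\mathrm{Id}$ and the martingale differences $U_{n+1}=Z_{n+1}-Z_n-f(x_n)$, we have
$$x_{n+1}-x_n=\frac1{n+1}\big(F(x_n)+U_{n+1}\big).\tag{1}$$

Benaïm and Hirsch (1995) proved that if $F$ is a $C^2$ Morse–Smale vector field, then the possible limit sets of $\{x_n\}$ are exactly the stable periodic orbits. The Morse–Smale property and the stability of an orbit are properties of the flow, and every $C^1$ change of coordinates preserves them. Such a change does not preserve the smoothness of $F$. We ask how smooth the *flow* has to be for the theorem to hold. The answer is governed by the exponent
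$$\alpha_m=\frac m{2m+1}.$$
The theorem holds for flows of class $C^{1+\alpha}$ when $\alpha>\alpha_m$, and fails when $\alpha<\alpha_m$.

The exponent has an arithmetic origin, which we first describe informally. The fluctuations of $x_n$ have order $n^{-1/2}$, so a restoring drift slightly larger than this can hold the urn near an unstable cycle. The urn evaluates $f$ only at the rational points $z/n$. If it follows a prescribed curve to within $n^{-1/2}$, it can be at a given place only during about $\sqrt n$ consecutive times. The corresponding $\sqrt n$ lattices of mesh $1/n$ interlace to form a set whose typical spacing is $\delta=n^{-1-1/(2m)}$. A $C^{1+\alpha}$ change of coordinates can alter the vector field by $\delta^\alpha$, independently at points that are $\delta$ apart. Finally, $\delta^\alpha$ exceeds $n^{-1/2}$ exactly when $\alpha<\alpha_m$.

We turn this into a construction, and we prove that nothing of the kind is possible when $\alpha>\alpha_m$. The second proof uses Fourier analysis on the lattice of compositions and needs no Diophantine condition on the orbit.

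*Outline of contents.* §1 recalls earlier work. The main results, Theorems 2.1 and 2.2 and Corollary 2.3, are stated in §2. The geometric constructions are in §3, the averaging estimate is in §4, and the theorems are proved in §5.

## 1. Limit sets and nonconvergence to unstable orbits

Let $\Phi$ be a $C^1$ flow on $A$. A *periodic orbit* is an equilibrium or a nonstationary closed orbit, and the latter is called a *cycle*. The multipliers of an equilibrium $p$ are the eigenvalues of $D\Phi_1(p)$. Those of a cycle are the eigenvalues of the derivative of its Poincaré map. A periodic orbit is *hyperbolic* if no multiplier has modulus $1$. It is then *linearly stable* if all multipliers have modulus less than $1$, and *linearly unstable* otherwise.

We call $\Phi$ *Morse–Smale* if its chain recurrent points in $\Delta$ form finitely many hyperbolic periodic orbits, whose stable and unstable manifolds meet transversally. The set of accumulation points of a sequence is written $L(\{x_n\})$. For a given initial composition we put
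$$\mathbf p(\Gamma)=P\big(L(\{x_n\})=\Gamma\big).$$

We shall use the following two results.

THEOREM 1.1. (Benaïm, 1996.) *Let $G$ be a Lipschitz vector field, and let $\{y_n\}$ be a bounded sequence with*
$$y_{n+1}-y_n=\frac1{n+1}\big(G(y_n)+u_{n+1}+b_n\big).$$
*Assume that $\sum u_n/n$ converges and that $b_n\to0$. Then $L(\{y_n\})$ is compact, connected and invariant, and the flow of $G$ restricted to it is chain recurrent.*

LEMMA 1.2. (Benaïm, 1999, Lemma 9.3; Benaïm and Faure, 2012, proof of Lemma 3.4.) *Let $\Gamma$ be a hyperbolic linearly unstable periodic orbit of a $C^1$ vector field with flow $\Theta$. Let $S$ be a compact local stable manifold of $\Gamma$; it is a $C^1$ submanifold of positive codimension. Then there are $T>0$ and a neighborhood $\mathcal N$ of $\Gamma$ such that*
$$\operatorname{dist}(\Theta_T y,S)\ge2\operatorname{dist}(y,S)\qquad\text{for all }y\in\mathcal N .$$

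The theorem whose range of validity we determine is this one.

THEOREM 1.3. (Benaïm and Hirsch, 1995, Theorem 2.7.) *Assume that $f(\Delta)\subset\operatorname{Int}\Delta$ and that $f-\mathrm{Id}$ is the restriction of a $C^2$ Morse–Smale vector field on $A$, with periodic orbits $\Gamma_1,\dots,\Gamma_k$ in $\Delta$. Then:*

(a) $\sum_i\mathbf p(\Gamma_i)=1$.

(b) $\mathbf p(\Gamma_i)>0$ *if and only if $\Gamma_i$ is linearly stable.*

Nonconvergence to unstable equilibria is due to Hill, Lane and Sudderth (1980) for two colors, where continuity of $f$ suffices, and to Pemantle (1990) for $C^2$ fields in any dimension. For cycles and other normally hyperbolic sets, Benaïm (1999, Theorem 9.1) and Raimond and Tarrès (2023, Theorem 2.3.1) need an invariant manifold or a vector field of class $C^{1+\nu}$ with $\nu>1/2$.

The closest result to ours is that of Benaïm and Faure (2012). It covers (1) with an invariant manifold that is only $C^1$, provided that $F$ is Lipschitz. Our fields need not be Lipschitz, and our example shows that this proviso cannot simply be dropped. The recent counterexamples of Li and Hu (2026) and Li (2026) concern a different setting, the convergence of stochastic subgradient methods to points.

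## 2. Main results

For $0<\alpha<1$, a map is of class $C^{1+\alpha}$ if it is $C^1$ and its derivative is locally $\alpha$-Hölder. Let $\mathcal U^\alpha$ be the set of urn functions $f:\Delta\to\operatorname{Int}\Delta$ for which there is a $C^{1+\alpha}$ flow $\Phi:\mathbb R\times A\to A$ whose generator $F=\partial_t\Phi_t|_{t=0}$ equals $f-\mathrm{Id}$ on $\Delta$. Such an $f$ is $\alpha$-Hölder. The field $F$ points inward on $\partial\Delta$, so $\Delta$ is forward invariant and the periodic orbits in $\Delta$ lie in its interior.

THEOREM 2.1. *Assume:*

(i) $0<\alpha<\alpha_m$.

(ii) *$G$ is a complete $C^\infty$ vector field on $A$ with flow $\Theta$, and $g=\mathrm{Id}+G$ maps $\Delta$ into $\operatorname{Int}\Delta$.*

(iii) *$\Gamma_1,\dots,\Gamma_k\subset\Delta$ are distinct cycles of $G$.*

*Then there are diffeomorphisms $\Psi$ of $A$, with $\|\Psi-\mathrm{Id}\|_{C^{1+\alpha}}$ arbitrarily small, such that:*

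(a) *$\Psi$ is $C^\infty$ off $\bigcup\Gamma_i$, and $\Phi_t=\Psi\circ\Theta_t\circ\Psi^{-1}$ is the flow of an urn function $f\in\mathcal U^\alpha$.*

(b) *For this urn function, $\mathbf p(\Psi(\Gamma_i))>0$ for every $i$ and every initial composition.*

(c) *For each $i$, the supremum of $\mathbf p(\Psi(\Gamma_i))$ over initial compositions is $1$.*

THEOREM 2.2. *Assume:*

(i) *$\alpha>\alpha_m$ and $f\in\mathcal U^\alpha$.*

(ii) *$\Gamma\subset\Delta$ is a hyperbolic linearly unstable periodic orbit of its flow.*

*Then $P(\operatorname{dist}(x_n,\Gamma)\to0)=0$ for every initial composition.*

COROLLARY 2.3. *If $\alpha>\alpha_m$, conclusions (a) and (b) of Theorem 1.3 hold for every $f\in\mathcal U^\alpha$ whose flow is Morse–Smale. If $\alpha<\alpha_m$, conclusion (b) fails for some such $f$.*

*Remark 2.4.* The numbers $\alpha_m=\frac25,\frac37,\frac49,\dots$ increase to $\frac12$. So $\frac12$ is the least exponent for which Theorem 1.3 holds for $C^{1+\alpha}$ flows with every number of colors. We do not know what happens at $\alpha=\alpha_m$.

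Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on the vector field, the orbits considered, the exponents and fixed auxiliary functions.

## 3. Geometry of the flow and of the states

*Smoothing the generator.* Let $f\in\mathcal U^\alpha$, for any $\alpha>0$. We use the time average of Hart (1983),
$$H(x)=\frac1{t_0}\int_0^{t_0}\Phi_t(x)\,dt .$$
This is a $C^{1+\alpha}$ map from $A$ to $A$. Since $D\Phi_t(x)F(x)=\partial_t\Phi_t(x)$, the map
$$DH(x)F(x)=\big(\Phi_{t_0}(x)-x\big)/t_0$$
is $C^1$. For small $t_0$, $H$ is $C^1$-close to the identity on a ball containing $\Delta$ in its interior, and is a diffeomorphism of this ball onto its image. Hence there is a compactly supported $C^1$ vector field $G$ on $A$ with $DH\cdot F=G\circ H$ near $\Delta$.

For $\sigma(z)>0$ put $x=z/\sigma(z)$ and define
$$f(z)=x+F(x),\qquad h(z)=\sigma(z)H(x).$$
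Then $Dh(z)u=\sigma(u)H(x)+DH(x)(u-\sigma(u)x)$. We fix $t_0$ so small that $\|Dh-I\|\le\frac12$ on the convex cone $\mathcal C=\mathbb R^d_+\setminus\{0\}$. In particular $h$ is bi-Lipschitz there. The function
$$v(z)=Dh(z)f(z)=H(x)+G(H(x))\tag{2}$$
has Lipschitz constant at most $C/N$ on $\mathcal C\cap\{\sigma\ge N\}$. Define
$$b(z)=\sum_if_i(z)\big[h(z+e_i)-h(z)-\partial_ih(z)\big].\tag{3}$$
On $\mathcal C$ we have $|b(z)|\le C\sigma(z)^{-\alpha}$.

Let $Y_n=H(x_n)$. Then $h(Z_n)=nY_n$, and the increment of $h(Z_n)$ has conditional mean $v(Z_n)+b(Z_n)$. Therefore
$$Y_{n+1}-Y_n=\frac1{n+1}\big(G(Y_n)+V_{n+1}+b(Z_n)\big),\tag{4}$$
where the $V_{n+1}=DH(x_n)U_{n+1}+O(n^{-\alpha})$ are bounded martingale differences in $E$.

When $\alpha>\frac12$, the sum of $b(Z_n)$ over $N\le n\le2N$ is plainly $o(\sqrt N)$, and so it is negligible compared with the noise. In §4 we show that cancellation gives the same conclusion for all $\alpha>\alpha_m$.

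*Rational points near a cycle.* For the rest of this section, $\alpha$, $G$ and $g$ are as in Theorem 2.1, and $\Gamma\subset\Delta$ is one cycle of $G$. Since $\alpha(1+\frac1{2m})<\frac12$, we can choose $\beta\in(\frac1{2m},\frac12)$ and $\eta\in(0,\frac14)$ with
$$\alpha(1+\beta)<\tfrac12-\eta,\qquad (m+2)\eta<m\beta-\tfrac12 .\tag{5}$$
Put $\kappa=(1-\eta)/2$. Let $\gamma(t)$ be a solution running through $\Gamma$, and let $\nu$ be a smooth unit normal field along $\Gamma$ in $A$. The urn will be made to follow the spiral
$$q(t)=\gamma(t)+e^{-\kappa t}\nu(\gamma(t)),\qquad q_n=q(\log n).$$
As $q'=G(q)+O(e^{-\kappa t})$, we have
$$(n+1)q_{n+1}-nq_n=g(q_n)+O(n^{-\kappa}).\tag{6}$$

LEMMA 3.1. *There is $C_0$ such that, for $n$ large and $n'\ge n$, the inequality $|q_n-q_{n'}|\le4n^{-1/2}$ implies $n'-n\le C_0\sqrt n$.*

*Proof.* For large $n$, $\operatorname{dist}(q_n,\Gamma)=n^{-\kappa}$. So the hypothesis gives $n^{-\kappa}-n'^{-\kappa}\le4n^{-1/2}$. Since $\kappa<\frac12$, the ratio $n'/n$ is close to $1$. For large $t$, $|q'|\ge c$ and $|q''|\le C$. Hence $|q_n-q_{n'}|\ge c\log(n'/n)$, and the claim follows. □

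Call a composition $z$ with $n$ balls *resonant* if, for some integer $1\le j\le C_0\sqrt n$, every coordinate of $jz/n$ is within $3n^{-\beta}$ of an integer. For $\theta\in E$, let $\mathcal T_n(\theta)$ be the set of compositions with $n$ balls such that
$$|z/n-q_n-\theta|\le n^{-1/2}.$$
Let $R_n(\theta)$ be the number of resonant ones, and put $l_n=\lfloor n^{1-2\eta}\rfloor$.

LEMMA 3.2. *For almost every $\theta$ in the unit ball of $E$,*
$$\sum_n n^{\eta-1}\big(l_n^{-m/2}R_n(\theta)\big)^{1/2}<\infty.\tag{7}$$

*Proof.* For a given $j\le C_0\sqrt n$, the resonance condition leaves at most $(j+1)(6n^{1-\beta}/j+1)\le Cn^{1-\beta}$ values for each of $z_1,\dots,z_m$. So at most $Cn^{1/2+m-m\beta}$ compositions with $n$ balls are resonant. Each belongs to $\mathcal T_n(\theta)$ for a set of $\theta$ of measure $Cn^{-m/2}$.

By the Cauchy–Schwarz inequality, the $n$th term of (7) has integral at most $Cn^{\eta-1}n^{(m\eta+1/2-m\beta)/2}$. This is summable by (5). □

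Fix such a $\theta$, as small as we please. Conjugating $G$ by the translation through $\theta$ preserves hypothesis (ii) of Theorem 2.1 and replaces $q$ by $q+\theta$. After this conjugacy we may assume that (7) holds with $\theta=0$, and we drop $\theta$ from the notation. Put $\delta_n=n^{-1-\beta}$, and let $n_1$ be a large integer.

LEMMA 3.3. *Let $n,n'\ge n_1$. If $z\in\mathcal T_n$ is not resonant, $z'\in\mathcal T_{n'}$ and $z'\neq z$, then $|z/n-z'/n'|>\delta_n+\delta_{n'}$.*

*Proof.* Suppose not. By Lemma 3.1, $j=n'-n$ satisfies $|j|\le C_0\sqrt n$. Moreover
$$|z'-z-jz/n|=n'\,|z'/n'-z/n|\le3n^{-\beta}<1 .$$
If $j=0$ this forces $z'=z$. If $j\ne0$ it says that $z$ is resonant. □

PROPOSITION 3.4. *For $n_1$ large there is a diffeomorphism $\Psi$ of $A$ with the following properties.*

(i) *$\Psi$ fixes $\Gamma$ pointwise and is $C^\infty$ off $\Gamma$. As $n_1\to\infty$, $\|\Psi-\mathrm{Id}\|_{C^{1+\alpha}}\to0$ and the support of $\Psi-\mathrm{Id}$ shrinks to $\Gamma$.*

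(ii) *The flow $\Psi\Theta_t\Psi^{-1}$ is that of an urn function $f\in\mathcal U^\alpha$.*

(iii) *For $n\ge n_1$, $z\in\mathcal T_n$ and $x=z/n$,*
$$f(x)=g(x)-n^\eta(x-q_n)\,\mathbf 1_{\{z\text{ not resonant}\}}.\tag{8}$$

*Proof.* Let $\chi$ be a smooth function on $E$, supported in the unit ball and equal to $1$ near $0$. For each nonresonant $z\in\mathcal T_n$ with $n\ge n_1$, put $x=z/n$ and
$$\psi_z(y)=-\chi\Big(\frac{y-x}{\delta_n}\Big)\frac{\langle y-x,G(x)\rangle}{|G(x)|^2}\;n^\eta(x-q_n).$$
Since $|G|\ge c$ near $\Gamma$, we have $\|D\psi_z\|_\infty\le Cn^{\eta-1/2}$ and $\|D^2\psi_z\|_\infty\le Cn^{\eta-1/2}/\delta_n$. Hence
$$\|\psi_z\|_{C^{1+\alpha}}\le Cn^{\eta-1/2+\alpha(1+\beta)},$$
which tends to $0$ by (5).

By Lemma 3.3 the supports of the $\psi_z$ lie in disjoint balls. So the norm of any sum of them is at most a constant times the largest of their norms. Thus $\Psi=\mathrm{Id}+\sum\psi_z$ is $C^{1+\alpha}$-close to the identity, and in particular it is a diffeomorphism. The balls miss $\Gamma$, because $n^{-\kappa}>n^{-1/2}+\delta_n$, and they accumulate only on $\Gamma$. This proves (i).

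The conjugated flow is $C^{1+\alpha}$. Its generator $F=(D\Psi\cdot G)\circ\Psi^{-1}$ is uniformly close to $G$ on $\Delta$, which gives (ii).

If $z$ is not resonant, then $\Psi(x)=x$ and $D\Psi(x)G(x)=G(x)-n^\eta(x-q_n)$. If $z$ is resonant, then $\Psi$ is the identity near $x$ by Lemma 3.3. This gives (iii). □

## 4. Averaging over the lattice of compositions

In this section $\alpha_m<\alpha\le\frac12$ and $f\in\mathcal U^\alpha$. The functions $h$, $v$ and $b$ are those of (2) and (3).

PROPOSITION 4.1. *There is $\varepsilon>0$ such that for every $M>1$ there is $C_M$ with*
$$E\Big(\max_{N\le n\le MN}\Big|\sum_{i=N}^{n}b(Z_i)\Big|\ \Big|\ Z_N=z\Big)\le C_MN^{1/2-\varepsilon}$$
*for every $N$ and every composition $z$ with $N$ balls.*

The proof has two parts. Lemma 4.2 bounds the average of $b$ over a box of side $W$, and it is the source of the exponent $\alpha_m$. We then show that the process performs these averages for $W$ up to about $\sqrt N$.

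The second part adapts two known devices. One is conditioning at a lag, as in the quadrature estimates obtained by stochastic sewing (Lê, 2020; Butkovsky, Dareiotis and Gerencsér, 2021). The other is comparison with a process with frozen coefficients, as in Debussche and Romito (2014).

*Conventions.* We may assume that $N$ is large. We write $X\lesssim Y$ for $X\le C(\log N)^CY$.

It is convenient to make the urn lazy, so that its steps spread in all $d$ directions. Let $X_0$ be a composition with $N$ balls and $X_{j+1}=X_j+\xi_{j+1}$. Given the past $\mathcal G_j$, the step $\xi_{j+1}$ is $0$ with probability $\frac12$ and $e_i$ with probability $\frac12f_i(X_j)$. For $j\le N$ the chain stays in the convex set $\mathcal C_N=\mathcal C\cap\{N\le\sigma\le2N\}$. For a function $\varphi$ put
$$\|\varphi\|_X^2=\frac1N\sum_{j=0}^{N-1}E|\varphi(X_j)|^2 .$$

Fix a smooth function $\chi$ with compact support in $\{\sigma>0\}$, equal to $1$ near $\mathcal C\cap\{1\le\sigma\le3\}$. Multiply $h$ and $f$ by $\chi(\cdot/N)$, keep their names, and define $b$ on all of $\mathbb R^d$ by (3). Nothing changes on $\mathcal C_N$.

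Let $\mathcal R=\sum u_i\partial_i$ be the radial derivative, and let $[\cdot]_\alpha$ be the Hölder seminorm on $\mathbb R^d$. Before the cutoff, $\mathcal Rh=h$ by homogeneity. After the cutoff we therefore have, by scaling,
$$\|b\|_\infty+[f]_\alpha+[Dh]_\alpha+[D\mathcal Rh]_\alpha+[D\mathcal R^2h]_\alpha\le CN^{-\alpha}.\tag{9}$$

Fourier transforms use the characters $\omega_k(u)=e^{2\pi i\langle k,u\rangle}$. The *spectrum* of a function or measure is the support of its transform. Fix an even Schwartz function $\zeta$ with $0\le\hat\zeta\le1$, with $\hat\zeta=1$ on the ball of radius $\frac12$, and with spectrum in the open unit ball. Put $\zeta_K=K^d\zeta(K\cdot)$.

If $\mu$ is a measure of total variation $\|\mu\|$ whose spectrum misses the open ball of radius $K$, then for bounded $\varphi$
$$|\langle\mu,\varphi\rangle|\le C\|\mu\|\min\big(K^{-\alpha}[\varphi]_\alpha,\ K^{-1-\alpha}[D\varphi]_\alpha\big).\tag{10}$$
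Indeed $\varphi$ may be replaced by $\varphi-\varphi*\zeta_K$.

*Local averages of $b$.* Put
$$a(W)=N^{-\alpha}W^{-\alpha/m}.$$

LEMMA 4.2. *Let $1\le W\le\sqrt N$. Let $P$ be a function on $\mathbb R^d$ with spectrum in $[-1/W,1/W]^d$, such that*
$$|D^jP(u)|\le W^{-d-j}(1+|u|/W)^{-d-3},\qquad0\le j\le3 .$$
*Then $b_P(z)=\sum_{u\in\mathbb Z^d}P(u-z)b(u)$ satisfies $\|b_P\|_X\lesssim a(W)$.*

*Proof.* For bounded $W$ this follows from (9), so assume that $W$ is large. Fix $z\in\mathcal C_N$, and write $p=f(z)$ and $P_z=P(\cdot-z)$. Let $\partial_p$ be the derivative in the direction $p$, and let
$$\Pi=\sum_{u\in\mathbb Z^d}\delta_u=\sum_{k\in\mathbb Z^d}\omega_k .$$
By the *mass* of a $\mathbb Z^d$-periodic measure we mean its total variation on a unit cube. If the mass is at most $C$, then the product of the measure with $D^jP_z$ has total variation at most $CW^{-j}$.

*Step 1. We have $b_P(z)=-\langle(\Pi-1)P_z,\partial_ph\rangle+O(a(W))$.*

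Let $b^p$ be given by (3) with the constant vector $p$ in place of $f$. By (9), replacing $b$ by $b^p$ changes $b_P(z)$ by at most $CN^{-\alpha}(W/N)^\alpha\le CN^{-\alpha}W^{-\alpha}$. Next,
$$\int P_zb^p=\sum_ip_i\int\big[P_z(u-e_i)-P_z(u)+\partial_iP_z(u)\big]h(u)\,du .$$
This expression vanishes for affine $h$. Subtracting the Taylor polynomial of $h$ at $z$, we bound it by $CN^{-\alpha}W^{\alpha-1}$. Finally, by periodicity,
$$\big\langle(\Pi-1)P_z,\ h(\cdot+e_i)-h\big\rangle=\big\langle(\Pi-1)(P_z(\cdot-e_i)-P_z),\ h\big\rangle .$$
The measure on the right has total variation at most $C/W$, and its spectrum misses the ball of radius $\frac12$. By (10) this term is $O(N^{-\alpha}/W)$. All three errors are $O(a(W))$, and the term that remains is the one claimed.

*Step 2. Dyadic decomposition.*

The functions $\Pi_K=\Pi*\zeta_K$ have bounded mass, and $\Pi_1=1$. Let $K_*$ be the largest power of $2$ not exceeding $W^{1/m}$. By (10),
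$$|\langle(\Pi-\Pi_{K_*})P_z,\partial_ph\rangle|\le C(NK_*)^{-\alpha}\le Ca(W).$$
It therefore suffices to prove $\|I_K\|_X\le Ca(W)$ for $K=2,4,\dots,K_*$, where
$$I_K(z)=\langle(\Pi_K-\Pi_{K/2})P_z,\partial_ph\rangle .$$
Again by (10), $|I_K|\le C(NK)^{-\alpha}$.

The frequencies $k$ of $\Pi_K-\Pi_{K/2}$ satisfy $K/4\le|k|\le K$. So in $I_K$ we may replace $h$ by $h_K=h*(\zeta_{4K}-\zeta_{K/8})$. We claim that
$$\|\mathcal R^jh_K\|_\infty\le CN^{-\alpha}K^{-1-\alpha},\qquad j=0,1,2.\tag{11}$$
To see this, use the identity $\mathcal R(\varphi*\psi)=(\mathcal R\varphi)*\psi+\varphi*\operatorname{div}(u\psi)$. It expresses $\mathcal R^jh_K$ as a sum of convolutions of $h$, $\mathcal Rh$ and $\mathcal R^2h$ with $K$-dilates of fixed Schwartz functions whose spectra miss the origin. So (11) follows from (9) and (10).

Put $s=(K/W^{1/m})^\alpha$. Since $m\ge2$ and $\alpha\le\frac12$,
$$W^{-1/4}\le s\le1,\qquad K\le W^{1/2},\qquad s(NK)^{-\alpha}=a(W).\tag{12}$$

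*Step 3. Frequencies almost orthogonal to $p$.*

Let $\zeta^0$ be the one-dimensional analogue of $\zeta$, and set
$$\Lambda(u)=\int(\Pi_K-\Pi_{K/2})(u-tp)\,\zeta^0_{2sK}(t)\,dt .$$
The mass of $\Lambda$ is at most $C$, and that of $\partial_p\Lambda$ is at most $CsK$. Integration by parts and (11) give
$$|\langle\Lambda P_z,\partial_ph_K\rangle|\le C(sK+W^{-1})N^{-\alpha}K^{-1-\alpha}\le Ca(W).$$
Let $I_K'$ be $I_K$ minus this term. Then $|I'_K|\le C(NK)^{-\alpha}$. Moreover $I_K'$ is a linear combination, with coefficients bounded by $1$, of the integrals $\int P_z\omega_k\,\partial_ph_K$ over those $k\in\mathbb Z^d$ with $|k|\le K$ and $|\langle k,p\rangle|>sK$.

*Step 4. The other frequencies matter only near the hyperplanes $\langle k,u\rangle=0$.*

Fix such a $k$. Its integral equals $\int\psi\,\omega_k$, where
$$\psi=-\big(\partial_pP_z+2\pi i\langle k,p\rangle P_z\big)h_K .$$
Let $w(y)=W^{-d}(1+|y|/W)^{-d-1}$. From (11), the bounds on $P$, and the inequality $|u|\le2N(1+|u-z|/W)$, we get
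$$(W/N)^j\,|\mathcal R^j\psi(u)|\le C(NK)^{-\alpha}\frac{|\langle k,p\rangle|}K\,w(u-z),\qquad j=0,1,2 .$$
Put $\lambda_k(u)=W\langle k,u\rangle/N$ and $\rho(\lambda)=(1+\lambda^2)^{-1}$. A direct computation gives
$$\omega_k=\rho(\lambda_k)\Big[1-\Big(\frac W{2\pi N}\Big)^2(\mathcal R^2-\mathcal R)\Big]\omega_k .$$
The transpose of $\mathcal R$ is $-\mathcal R-d$. Since $\mathcal R\lambda_k=\lambda_k$, we have $|\mathcal R^j\rho(\lambda_k)|\le C\rho(\lambda_k)$ for $j\le2$. Two integrations by parts therefore yield
$$\Big|\int\psi\,\omega_k\Big|\le C(NK)^{-\alpha}\frac{|\langle k,p\rangle|}K\int w(y)\rho(\lambda_k(z+y))\,dy .$$
Sum over $k$ and multiply by the bound $|I_K'|\le C(NK)^{-\alpha}$. This gives
$$|I'_K(z)|^2\le\frac{C(NK)^{-2\alpha}}K\sum_{|k|\le K}\int w(y)\,\Omega_{k,y}(z)\,dy,\tag{13}$$
where
$$\Omega_{k,y}(z)=|\langle k,f(z)\rangle|\;\mathbf 1_{\{|\langle k,f(z)\rangle|>sK\}}\;\rho(\lambda_k(z+y)).$$

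*Step 5. The time spent near a hyperplane.* We claim that for all $y$ and all $|k|\le K$,
$$\frac1N\sum_{j<N}E\,\Omega_{k,y}(X_j)\le\frac{Cs^{-1/\alpha}}W.\tag{14}$$

Divide $[0,N)$ into at most $Cs^{-1/\alpha}$ intervals of length at most $cs^{1/\alpha}N$. By (9), if $c$ is small, $\langle k,f(X_j)\rangle$ varies by at most $sK/4$ on each interval. Consider one interval, and condition on the state at its left end. If $|\langle k,f\rangle|\le3sK/4$ there, the interval contributes nothing. Otherwise, changing the sign of $k$ if necessary, $\langle k,f(X_j)\rangle\ge sK/2$ throughout the interval.

In the latter case put $t_j=\lambda_k(X_j+y)$. By (12) and $W^2\le N$, the increments of $t_j$ are at most $KW/N\le W^{-1/2}\le W^{-1/4}s$. Since $W$ is large, Taylor's formula gives
$$\begin{aligned}E(\arctan t_{j+1}-\arctan t_j\mid\mathcal G_j)&\ge\rho(t_j)\frac WN\Big(\frac{\langle k,f(X_j)\rangle}2-\frac{CK^2W}N\Big)\\&\ge\frac W{4N}\,\Omega_{k,y}(X_j).\end{aligned}$$
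As $\arctan$ is bounded, the interval contributes at most $CN/W$ to $\sum_jE\,\Omega_{k,y}(X_j)$. This proves (14).

There are at most $CK^{m+1}$ frequencies in (13), and $K^m/W=s^{m/\alpha}$. Hence
$$\|I'_K\|_X^2\le C(NK)^{-2\alpha}s^{(m-1)/\alpha}\le C(NK)^{-2\alpha}s^2=Ca(W)^2 .\qquad\square$$

*Comparison with a random walk.* Put $b_j=b(X_j)$ for $0\le j<N$, and $b_j=0$ for $j\ge N$. For $1\le l\le N$ define
$$B_{j,l}=\max_{l'\le l}\Big|\sum_{i=j}^{j+l'-1}b_i\Big|,\qquad D(l)=\frac1N\sum_{j<N}EB_{j,l}.$$

LEMMA 4.3. *Let $1\le l\le N$ and $0\le j\le N-l$. On an enlarged probability space we can write*
$$X_{j+l}=\phi(X_j)+T_j+\mathcal E_j .$$
*Here $\phi$ is deterministic, and given $X_j$, the variable $T_j$ is a sum of $l$ independent copies of $\xi_{j+1}$. The errors satisfy*
$$\frac1N\sum_{j\le N-l}E|\mathcal E_j|\le C\Big(D(l)+\sqrt l\,(l/N)^{\alpha/2}\Big).$$

*Proof.* Write $\bar E$ for $N^{-1}\sum_{j\le N-l}E$. For each value of $X_j$ choose a solution of $z'=\frac12f(z)$ with $z(0)=X_j$. It stays in $\mathcal C_N$ up to time $l$. Let $r_i=h(X_{j+i})-h(z(i))$.

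By (2), $h(z(t))$ has derivative $\frac12v(z(t))$. The increment of $h(X_{j+i})$ has conditional mean $\frac12(v+b)(X_{j+i})$. Since $v$ has Lipschitz constant $C/N$ and $h$ is bi-Lipschitz,
$$|r_i-M_i|\le B_{j,l}+\frac CN\sum_{i'<i}(|r_{i'}|+1),\qquad i\le l,$$
where $M_i$ is a martingale with bounded increments and $M_0=0$. Gronwall's lemma gives $\bar E|r_i|\le C(\sqrt l+D(l))$. Substituting this back, we get
$$\bar E|r_l-M_l|\le C\big(D(l)+\sqrt l\cdot l/N\big).$$

Couple the steps $\xi_{j+1},\dots,\xi_{j+l}$ successively with independent copies of $\xi_{j+1}$, so that each pair differs with conditional probability at most $C(l/N)^\alpha$. This is possible by (9). Let $T_j$ be the sum of the copies, and put $Q=Dh(X_j)$. Then $M_l-Q(T_j-\frac l2f(X_j))$ is a sum of $l$ martingale differences, each of variance at most $C(l/N)^\alpha$. Its expected norm is therefore at most $C\sqrt l\,(l/N)^{\alpha/2}$.

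Finally, by (9),
$$r_l=Q(X_{j+l}-z(l))+O\big((l/N)^\alpha|r_l|\big).$$
Since $\|Q^{-1}\|\le2$, the lemma follows with $\phi(X_j)=z(l)-\frac l2f(X_j)$. □

*Proof of Proposition 4.1.* Put $a_*=a(\sqrt N)$. The hypothesis $\alpha>\alpha_m$ says exactly that
$$a_*=N^{-1/2-2\varepsilon}\quad\text{for some }\varepsilon>0 .\tag{15}$$
Let $\Upsilon$ be the least number $\ge1$ such that $D(l)\le\Upsilon\,l\,a(\sqrt l)$ for $1\le l\le N$. We shall prove that $\Upsilon\lesssim\Upsilon^{1/2}$.

*Step 1. Decomposition of $b$.* Choose a real even Schwartz function $J^0$ with spectrum in $[-\frac34,\frac34]^d$ and with $\sum_{k\in\mathbb Z^d}\hat J^0(\cdot+k)=1$. Then $J^0(0)=1$, $J^0$ vanishes at the other lattice points, and $\hat J^0=1$ on $[-\frac14,\frac14]^d$. For $W=1,2,4,\dots$ put
$$b^W(z)=\sum_{u\in\mathbb Z^d}W^{-d}J^0\Big(\frac{u-z}W\Big)b(u),\qquad\varphi_W=b^W-b^{2W}.$$
Let $W(l)$ be the largest power of $2$ not exceeding $\sqrt l$. Since $b^1=b$ on $\mathbb Z^d$, we have there
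$$b=b^{W(l)}+\sum_{W<W(l)}\varphi_W .\tag{16}$$

Choose a real even Schwartz function $J$ with $\hat J=1$ on $\{\frac18\le|k|_\infty\le\frac34\}$ and with spectrum in $\{\frac1{16}\le|k|_\infty\le\frac78\}$. Put $J_W=W^{-d}J(\cdot/W)$. Then $\varphi_W=\varphi_W*J_W$.

Suppose that $2W\le\sqrt N$. Lemma 4.2, applied to translated kernels, gives $\|\varphi_W(\cdot+y)\|_X\lesssim a(W)(1+|y|/W)^{d+3}$. Hence
$$\|\varphi_W\|_X+\big\|(|\varphi_W|^2*|J_W|)^{1/2}\big\|_X\lesssim a(W).\tag{17}$$

Let $l_W=\lceil W^2\log^2N\rceil$. For $0\le j<N$ write $\varphi_W(X_j)=\varphi'_j+\varphi''_j$, where
$$\varphi'_j=E(\varphi_W(X_j)\mid\mathcal G_{j-l_W})\ \text{ if }j\ge l_W,\qquad\varphi_j'=\varphi_W(X_j)\ \text{ if }j<l_W .$$

*Step 2. The terms $\varphi_j''$.* Along each residue class modulo $l_W$, the $\varphi_j''$ are martingale differences. By the inequalities of Doob and Cauchy–Schwarz, for every interval $I\subset[0,N)$,
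$$E\max_{n}\Big|\sum_{j\in I,\ j\le n}\varphi''_j\Big|^2\le4\,l_W\sum_{j\in I}E|\varphi_W(X_j)|^2 .\tag{18}$$

*Step 3. The terms $\varphi'_j$.* We claim that
$$\frac1N\sum_{j<N}E|\varphi'_j|\lesssim\Upsilon^{1/2}a_* .\tag{19}$$
Put $r=W/\sqrt N\le1$, so that $a(W)=a_*r^{-\alpha/m}$. By (17) and the Cauchy–Schwarz inequality, the indices $j<l_W$ contribute $\lesssim r\,a(W)\le a_*$.

For $l_W\le j<N$, let $\mu_j$ be the law of $X_j$ given $\mathcal G_{j-l_W}$. Then $\varphi'_j=\int\varphi_W\,(J_W*\mu_j)$, so
$$|\varphi'_j|^2\le\|J_W*\mu_j\|_1\int\big(|\varphi_W|^2*|J_W|\big)\,d\mu_j .\tag{20}$$
Apply Lemma 4.3 with $l=l_W$ at time $j-l_W$. Let $\mu'$ be the conditional law of $T_{j-l_W}$. Since $\|DJ_W\|_1\le C/W$,
$$\|J_W*\mu_j\|_1\le\|J_W*\mu'\|_1+\frac CW\,E\big(|\mathcal E_{j-l_W}|\ \big|\ X_{j-l_W}\big).$$

All $d+1$ values of a lazy step have probability at least $c$. So its characteristic function at $k\in\mathbb R^d$ has modulus at most $1-c\operatorname{dist}(k,\mathbb Z^d)^2$. On the spectrum of $J_W$ this distance is at least $1/(16W)$. Hence $\|J_W*\mu'\|_\infty\le Ce^{-c\log^2N}$. The measure $\mu'$ is carried by the ball of radius $N$. Integrating separately inside and outside the ball of radius $N^2$, we obtain $\|J_W*\mu'\|_1\le C/N$.

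By the definition of $\Upsilon$ and by (15),
$$D(l_W)/W\lesssim\Upsilon\,Wa(W)\le\Upsilon r^{1-\alpha/m}.$$
Now combine (17), (20) and Lemma 4.3 by the Cauchy–Schwarz inequality. The indices $j\ge l_W$ contribute
$$\lesssim a_*\,r^{-\alpha/m}\big(\Upsilon r^{1-\alpha/m}+r^\alpha\big)^{1/2}.$$
Both $1-\alpha/m$ and $\alpha$ are at least $2\alpha/m$. This proves (19).

*Step 4. Conclusion.* Insert (16) in the definition of $D(l)$. Use Lemma 4.2 for the first term, and (17)–(19) for the others. We get
$$D(l)\lesssim l\,a(\sqrt l)+\sum_{W<W(l)}\Big(\sqrt l\;Wa(W)+l\,\Upsilon^{1/2}a_*\Big)\lesssim\Upsilon^{1/2}\,l\,a(\sqrt l),$$
because $Wa(W)$ increases with $W$ and $a_*\le a(\sqrt l)$. Thus $\Upsilon\lesssim\Upsilon^{1/2}$, that is, $\Upsilon\lesssim1$. The same decomposition, applied to the single interval $[0,N)$, now gives
$$EB_{0,N}\lesssim Na_*=N^{1/2-2\varepsilon}.$$

The original urn is the lazy chain with its idle steps deleted. So its partial sums are those of $b_j\mathbf 1_{\{\xi_{j+1}\ne0\}}$. They differ from the partial sums of $b_j/2$ by a martingale with increments $O(N^{-\alpha})$. The expected maximum of this martingale is $O(N^{1/2-\alpha})$, and $\alpha>2\varepsilon$.

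Outside an event of probability $e^{-cN}$, more than $N/3+1$ of the first $N$ lazy steps are nonzero. This proves the proposition for $M=4/3$. The general case follows from the Markov property. □

## 5. Proofs of main theorems

*Proof of Theorem 2.1.* Consider first one cycle $\Gamma$, and take $\Psi$ and $f$ from Proposition 3.4. The diffeomorphism in the theorem is this $\Psi$ composed with the small translation made after Lemma 3.2. This gives (a).

Let $N\ge n_1$ be large. Start the urn from a composition with $|Z_N-Nq_N|\le C$, and put
$$w_n=Z_n-nq_n,\qquad\tau=\inf\{n\ge N:|w_n|>\sqrt n\},\qquad I_n=\mathbf 1_{\{n<\tau,\ Z_n\text{ resonant}\}}.$$
For $n<\tau$ we have $Z_n\in\mathcal T_n$. We show that $P(\tau<\infty)\to0$ as $N\to\infty$.

*Step 1. Resonant states are rarely visited:*
$$\lim_{N\to\infty}\ \sum_{n\ge N}n^{\eta-1}EI_n=0.\tag{21}$$

The indices with $n-l_n<N$ contribute $O(N^{-\eta})$. For any other $n$, condition on $Z_{n-l_n}$. Compare the law $P$ of the next $l_n$ steps with the law $P_0$ under which they are independent, the step at time $i$ having distribution $g(q_i)$.

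While $Z_i\in\mathcal T_i$, (8) gives $|f(x_i)-g(q_i)|\le Cn^{\eta-1/2}$. Therefore
$$\sum_k\frac{f_k(x_i)^2}{g_k(q_i)}=1+\sum_k\frac{(f_k(x_i)-g_k(q_i))^2}{g_k(q_i)}\le1+Cn^{2\eta-1}.$$
So the sum of $P(\text{path})^2/P_0(\text{path})$ over the paths that stay in the sets $\mathcal T_i$ is at most $(1+Cn^{2\eta-1})^{l_n}\le C$.

Under $P_0$ every color has probability at least $c$ at each step. By Fourier inversion in the first $m$ coordinates, each value of $Z_n$ then has probability at most $Cl_n^{-m/2}$. The Cauchy–Schwarz inequality gives
$$EI_n\le C\big(l_n^{-m/2}R_n\big)^{1/2},$$
and (21) follows from (7).

*Step 2. The restoring drift holds the urn.* By (6) and (8), for $N\le n<\tau$,
$$w_{n+1}=(1-n^{\eta-1})w_n+U_{n+1}+O(n^{-\kappa})+O(n^{\eta-1/2})I_n .$$
Put
$$\pi_{i,n}=\prod_{i<j<n}(1-j^{\eta-1})\le\exp\big(-(n-1-i)n^{\eta-1}\big).$$
Then $\sum_{i<n}\pi_{i,n}^2\le Cn^{1-\eta}$ and $\sum_{i<n}\pi_{i,n}i^{-\kappa}\le Cn^{(1-\eta)/2}$. Solving the recursion, we find for $N<n\le\tau$
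$$\frac{|w_n|}{\sqrt n}\le Cn^{-\eta/2}+\frac1{\sqrt n}\Big|\sum_{i=N}^{n-1}\pi_{i,n}U_{i+1}\Big|+C\sum_{i\ge N}i^{\eta-1}I_i .$$

The first term is below $\frac13$ for large $N$. By Azuma's inequality, the second exceeds $\frac13$ for some $n$ with probability at most $\sum_{n>N}Ce^{-cn^\eta}$. By (21), the third exceeds $\frac13$ with probability tending to $0$. Outside these events $\tau$ cannot be finite. Hence $P(\tau=\infty)\to1$.

On $\{\tau=\infty\}$ we have $|x_n-\gamma(\log n)|\to0$, so $L(\{x_n\})=\Gamma$. This proves (c).

Since $\Gamma\subset\operatorname{Int}\Delta$, for large $N$ our starting composition dominates any given initial composition in every coordinate. It is then reached from that composition with positive probability, because all the $f_i$ are positive. This proves (b).

For several cycles, choose one $\theta$ that satisfies (7) for all of them. Take $n_1$ so large that the perturbations in Proposition 3.4 lie in disjoint neighborhoods of the cycles, and add them. □

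*Proof of Theorem 2.2.* The classes $\mathcal U^\alpha$ decrease as $\alpha$ increases, so we may assume $\alpha\le\frac12$. Let $H$, $G$ and $Y_n$ be as in (4), and let $\Theta$ be the flow of $G$. Take $S$, $T$ and $\mathcal N$ from Lemma 1.2, applied to the orbit $H(\Gamma)$. With Proposition 4.1 available, we can follow the argument of Benaïm and Faure (2012, §3.1). Write
$$N'=\lceil e^TN\rceil,\qquad\Xi_N=\sqrt N\big(Y_{N'}-\Theta_T(Y_N)\big).$$

LEMMA 5.1. (i) $E(|\Xi_N|\mid\mathcal F_N)\le C_1$ *for a constant $C_1$.*

(ii) *Start the urn from compositions $z_N$ with $N$ balls, where $N\to\infty$ and $z_N/N\to x$. Then $\Xi_N$ converges in law to a nondegenerate Gaussian vector in $E$.*

*Proof.* For $N\le n\le N'$ put $y_n=\Theta_{\log(n/N)}(Y_N)$ and $u_n=\sqrt N(Y_n-y_n)$. By (4),
$$u_n=\sum_{i=N}^{n-1}\frac{\sqrt N}{i+1}\Big(G(Y_i)-G(y_i)+V_{i+1}+b(Z_i)\Big)+O(N^{-1/2}).$$
By Proposition 4.1 and summation by parts, the maximum over $n$ of the contribution of $b$ has expectation $O(N^{-\varepsilon})$. The inequalities of Doob and Gronwall give $E(\max|u_n|\mid\mathcal F_N)\le C$. Since $\Xi_N=u_{N'}+O(N^{-1/2})$, this proves (i).

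The conditional covariance of $V_{i+1}$ is $\Sigma(x_i)+o(1)$, where
$$\Sigma=DH\,\big(\operatorname{diag}f-ff^{\mathsf T}\big)\,DH^{\mathsf T}$$
is continuous and positive definite on $E$. Put $n=\lfloor Ne^t\rfloor$. By the bound on $u_n$, the point $x_n$ converges in probability to $\Phi_t(x)$, uniformly for $t\le T$.

By the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), the contribution of $V$ converges in law to a continuous Gaussian martingale $M_t$ with covariance $\int_0^te^{-s}\Sigma(\Phi_sx)\,ds$. Since $DG$ is uniformly continuous, $u_n$ converges in law to the solution of
$$du=DG(\Theta_tH(x))\,u\,dt+dM_t,\qquad u(0)=0 .$$
At time $T$ this solution is a nondegenerate Gaussian vector. □

Put $R=3C_1$ and $r=R/\sqrt N$. The set $S$ is a compact $C^1$ submanifold of positive codimension. So for large $N$, every point of $A$ is within $5r$ of a point whose distance from $S$ is at least $2r$. We apply this to $\Theta_T(Y_N)$. It shows that $\operatorname{dist}(Y_{N'},S)\ge r$ whenever $\Xi_N$ falls in a certain ball of radius $R$, whose center depends on $Y_N$ and has norm at most $5R$. By Lemma 5.1(ii) and compactness, there is $p_0>0$ such that for all large $N$
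$$P\big(\operatorname{dist}(Y_{N'},S)\ge R/\sqrt N\mid\mathcal F_N\big)\ge p_0 .\tag{22}$$

Let $N_0=N'$, $N_{k+1}=N_k'$ and $d_k=\operatorname{dist}(Y_{N_k},S)$. Let $\mathcal A_N$ be the event that $Y_n\in\mathcal N$ for all $n\ge N$. On $\mathcal A_N$, Lemma 1.2 gives $d_{k+1}\ge2d_k-|\Xi_{N_k}|/\sqrt N$. Since the $d_k$ are bounded, this forces
$$\sqrt N\,d_0\le\sum_{k\ge0}2^{-k-1}|\Xi_{N_k}| .$$
By Lemma 5.1(i), given $\mathcal F_{N'}$, the right side is at most $2C_1<R$ with probability at least $\frac12$. Together with (22), this gives $P(\mathcal A_N\mid\mathcal F_N)\le1-p_0/2$.

For fixed $n$ and $N\ge n$ we have $\mathcal A_n\subset\mathcal A_N$. By Lévy's zero–one law, $P(\mathcal A_n\mid\mathcal F_N)\to\mathbf 1_{\mathcal A_n}$ almost surely. Hence $P(\mathcal A_n)=0$ for every $n$, which proves the theorem. □

*Proof of Corollary 2.3.* Let $\alpha>\alpha_m$, and let $f\in\mathcal U^\alpha$ have a Morse–Smale flow. Theorem 1.1 applies almost surely to (4). Transporting its conclusion by $H^{-1}$, we see that $L(\{x_n\})$ is a connected invariant set of chain recurrent points. So it is one of the $\Gamma_i$, which is (a). By Theorem 2.2 the unstable orbits have probability $0$.

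Let $\Gamma_i$ be linearly stable. Choose a compact neighborhood $\mathcal N\subset H(\Delta)$ of $H(\Gamma_i)$ inside its basin, and $T$ with $\Theta_T(\mathcal N)\subset\operatorname{Int}\mathcal N$. For large $N$ the urn reaches a composition with $Y_N\in\mathcal N$ with positive probability.

By Doob's inequality and the bound $|b(Z_n)|\le Cn^{-\alpha}$, the quantity
$$\sup_{n\ge N}\Big|\sum_{j=N}^n\frac{V_{j+1}+b(Z_j)}{j+1}\Big|$$
tends to $0$ in probability as $N\to\infty$, uniformly in $Z_N$. When it is small enough, Gronwall's lemma shows that $Y_N,Y_{N'},Y_{N''},\dots$ all lie in $\mathcal N$. By (a), the limit set is then $\Gamma_i$. This proves (b).

Now let $\alpha<\alpha_m$. Use orthonormal coordinates $(y,y')\in\mathbb C\times\mathbb R^{m-2}$ on $A$, centered at the barycenter of $\Delta$. Let $\phi$ be a smooth complex function supported in $(0,r^2)$, with $|\phi|\le3$. Choose it so that $\operatorname{Re}\phi-1$ has exactly two zeros, both simple, and $\operatorname{Im}\phi\ne0$ at both. Put
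$$G(y,y')=\big(-y+\phi(|y|^2)y,\ -y'\big).$$
The map $\mathrm{Id}+G$ takes values within $3r$ of the barycenter, so it is an urn function for small $r$. The flow of $G$ is Morse–Smale, with one stable equilibrium, one stable cycle and one linearly unstable cycle $\Gamma$.

Apply Theorem 2.1 to $\Gamma$. The conjugated flow is Morse–Smale, the cycle $\Psi(\Gamma)$ has the same multipliers as $\Gamma$, and $\mathbf p(\Psi(\Gamma))>0$. □
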